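# Global Conditioning and Convergence over Symmetric Positive Definite Matrices with the Alpha-Procrustes Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns optimization over symmetric positive definite (SPD) matrices under the Alpha-Procrustes metric with $\alpha=1$ ($\mathrm{AP}_1$). Zhou, Yano and Sugiyama proved that this metric changes the Hessian condition number at a minimizer $P^\star$ by at most a factor of $2$. Their estimate is infinitesimal, and the Riemannian Hessian can be unbounded below within distance $\sqrt2\,\lambda_{\min}(P^\star)$ of the minimizer. We extend the estimate, with the same constants, to geodesic steps of finite length from an arbitrary point.

For $\mu$-strongly convex, $L$-smooth objectives, we deduce that steepest descent with a clipped gradient converges from every initial point in $O((L/\mu)\log(1/\epsilon))$ geodesic steps. The rate depends neither on the dimension nor on the condition number of $P^\star$, which may be singular. The method without clipping also converges globally at a rate independent of $P^\star$, provided that its step size is polynomially small in the dimension and in $L/\mu$. Finally, for every $c>0$, the unclipped method with step size $c/L$ can cycle.

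## 1 Introduction

Covariance estimation, metric learning and linear matrix equations all lead to optimization problems on the manifold $\mathrm{Sym}_{++}(n)$ of SPD matrices. Their solutions often have a large condition number $\kappa(P^\star)$. A Riemannian metric acts as a preconditioner for such problems, so it is natural to look for a metric whose performance does not deteriorate as $\kappa(P^\star)$ grows.

Metrics are usually compared through the Riemannian Hessian at the minimizer. Han et al. [1] made this comparison for the Affine-Invariant (AI) and Bures–Wasserstein (BW) metrics. Zhou, Yano and Sugiyama [2] treated the Alpha-Procrustes family of Minh [3]. Their main result [2, Theorem 6] states that the $\mathrm{AP}_1$ Hessian $H_1$ and the Euclidean Hessian $H_E$ at a nondegenerate minimizer satisfy

$$
\tfrac12\,\kappa(H_E(P^\star))\le\kappa(H_1(P^\star))\le2\,\kappa(H_E(P^\star)).\tag{1}
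$$

Li et al. [4] subsequently analyzed a two-parameter family of metrics, again at the minimizer. Estimates of this kind determine the asymptotic rate, but they do not control the neighborhood in which that rate applies. Global rates are known for the BW barycenter problem [5, 6]. They rely on confining the spectrum of the iterates to an interval, which Afham [6] enforces by eigenvalue clipping, and they depend on the ratio of its endpoints.

In this work, we show that the robustness expressed by (1) holds globally, with no control of the spectrum of the iterates. Write $\kappa_f=L/\mu$ for the Euclidean condition number of the objective. The contributions are the following.

1. We extend (1) to finite geodesic steps from any SPD matrix, with the same sharp constants $1$ and $2$ (Theorem 2). The only hypothesis is that the corresponding Euclidean step is positive semidefinite. The estimate (1) follows by letting the step size tend to zero.

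2. We prove that Riemannian steepest descent (RSD) with a clipped gradient converges from every initial point at the rate $1-1/(16\kappa_f)$ (Theorem 4). Every step follows a geodesic inside the manifold. If $P^\star\succ0$, clipping stops after an explicitly bounded number of steps.

3. We prove that unmodified RSD, with the update formula of [2], converges from every initial point in $\mathrm{poly}(n,\kappa_f)\log(1/\epsilon)$ steps for a suitable fixed step size (Theorem 5). Neither the step size nor the rate depends on $P^\star$.

4. We show that no step size $c/L$, with $c$ an absolute constant, makes unmodified RSD globally convergent (Theorem 6). Hence clipping cannot be omitted from Theorem 4.

Section 2 recalls the $\mathrm{AP}_1$ gradient step. Section 3 proves the finite-step estimate, and Section 4 derives the convergence results. The two longer proofs are given in the appendices.

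## 2 Gradient Steps in the Alpha-Procrustes Geometry

In this section, we put the formulas of [2, 3] into the form needed later. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm of matrices, and for the Euclidean ones of vectors. We set $\operatorname{sym}A=(A+A^\top)/2$. Matrix entries refer to an eigenbasis of $P\succ0$, whose eigenvalues are $\lambda_1,\dots,\lambda_n$.

For $G\in\mathrm{Sym}(n)$, let

$$
S_P(G)=\int_0^\infty e^{-tP}Ge^{-tP}\,dt
$$

be the solution of $SP+PS=G$. Note that $G\succeq0$ implies $S_P(G)\succeq0$. Define $Z_P(G)=2S_P(G)P$. Then

$$
Z_P(G)=G+K,\qquad K_{ij}=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}\,G_{ij}.\tag{2}
$$

The matrix $K$ is skew-symmetric, and

$$
\|K\|\le\tau(P)\|G\|,\qquad\tau(P):=\frac{\kappa(P)-1}{\kappa(P)+1}<1.
$$

In particular, $\|Z_P(G)\|\le\sqrt2\,\|G\|$.

By [2, Theorem 4], the $\mathrm{AP}_1$ metric is $g_P(X,Y)=\langle X,M_1(P)Y\rangle$, where

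$$
\bigl(M_1(P)^{-1}G\bigr)_{ij}=\frac{2(\lambda_i^2+\lambda_j^2)}{(\lambda_i+\lambda_j)^2}\,G_{ij}.\tag{3}
$$

The multipliers in (3) lie in $[1,2]$, and the Riemannian gradient is $M_1(P)^{-1}\nabla f(P)$.

By [2, Appendix A.2], the geodesic with initial velocity $X$ is

$$
t\mapsto\bigl((I+tY)P^2(I+tY)\bigr)^{1/2},\qquad Y_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i^2+\lambda_j^2}X_{ij},\tag{4}
$$

for as long as $I+tY\succ0$. Its speed is $\|YP\|$. For $X=-M_1(P)^{-1}G$ we obtain $Y=-2S_P(G)$, which motivates the following definition.

**Definition 1 (Step map).** For $P\succ0$ and $G\in\mathrm{Sym}(n)$, let

$$
\mathcal E_P(G)=(AA^\top)^{1/2},\qquad A=P-Z_P(G)=\bigl(I-2S_P(G)\bigr)P.
$$

RSD with step size $\eta>0$ is the iteration

$$
P_{k+1}=\mathcal E_{P_k}\bigl(\eta\nabla f(P_k)\bigr).\tag{5}
$$

If $I-2S_P(G)\succ0$, then $\mathcal E_P(G)=\mathrm{Exp}_P(-M_1(P)^{-1}G)$. Otherwise the geodesic reaches the boundary of the cone, and $\mathcal E_P$ continues it by the same closed formula.

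An iterate of (5) may therefore be singular. For singular $P\succeq0$ we set $\mathcal E_P(G)=\lim_{t\downarrow0}\mathcal E_{P+tI}(G)$. This amounts to taking $K_{ij}=0$ in (2) when $\lambda_i=\lambda_j=0$. In all cases, $\mathcal E_{cP}(cG)=c\,\mathcal E_P(G)$ for $c>0$.

## 3 Conditioning Estimates along Geodesics

In this section, we compare a finite geodesic step with the Euclidean step. We begin with a lemma on the matrix absolute value. Part (a) is a case of the Araki–Yamagami inequality [7], and the proof passes through Kittaneh's refinement of it [8]. Part (b) removes the factor $\sqrt2$ in the situation we need.

**Lemma 1 (Absolute value and symmetric part).** *Let $A$ be a real square matrix, $X=\operatorname{sym}A$ and $R=(AA^\top)^{1/2}$.*

*(a) For every $B\succeq0$, we have $\|R-B\|\le\sqrt2\,\|A-B\|$.*

*(b) If $X\succeq0$, then $\langle X,R\rangle\ge\|X\|^2$ and $\|R-X\|\le\|A-X\|$.*

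*Proof.* Write $A=RV$ with $V$ orthogonal, and set $R'=V^\top RV$. Then $\|R\|=\|R'\|=\|A\|$ and

$$
R+R'-2X=(I-V)^\top R\,(I-V)\succeq0.\tag{6}
$$

Pairing (6) with $B$ gives $\|R-B\|^2+\|R'-B\|^2\le2\|A-B\|^2$, which proves (a).

For (b), observe that

$$
\langle X,R'\rangle=\operatorname{tr}(AR')=\operatorname{tr}(R^2V)=\operatorname{tr}(RA)=\langle X,R\rangle.
$$

Pairing (6) with $X\succeq0$ therefore yields $\langle X,R\rangle\ge\|X\|^2$. Hence

$$
\|R-X\|^2\le\|A\|^2-\|X\|^2=\|A-X\|^2.\qquad\square
$$

Part (a) with $B=P$ gives

$$
\|\mathcal E_P(G)-P\|\le2\|G\|\qquad\text{for all }P\succeq0,\ G\in\mathrm{Sym}(n).\tag{7}
$$

Part (b) controls the direction of the step as well as its length.

**Theorem 2 (Finite-step conditioning of the $\mathrm{AP}_1$ geometry).** *Let $P\succ0$, $G\in\mathrm{Sym}(n)$ and $\eta>0$ satisfy $\eta G\preceq P$. Then $t\mapsto\mathcal E_P(tG)$ is a geodesic in $\mathrm{Sym}_{++}(n)$ on $[0,\eta)$, and on $[0,\eta]$ if $\eta G\prec P$. The secant*

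$$
J=\frac{P-\mathcal E_P(\eta G)}{\eta}
$$

*satisfies*

$$
\langle G,J\rangle\ge\|G\|^2,\qquad\|J-G\|\le\tau(P)\|G\|.\tag{8}
$$

*Consequently,*

$$
\|G\|^2\le\langle G,J\rangle\le2\|G\|^2,\qquad\|J\|^2\le2\langle G,J\rangle.\tag{9}
$$

*For $n\ge2$, none of the constants in (9) can be improved.*

*Proof.* Set $X=P-\eta G\succeq0$ and $T=I-2\eta S_P(G)$. Then $T=2S_P(X)\succeq0$, and $T\succ0$ if $X\succ0$. Together with (4), this proves the statement on geodesics.

Let $A=TP$ and $P_+=\mathcal E_P(\eta G)$, and write $A=P_+V$ with $V$ orthogonal. By (2), $\operatorname{sym}A=X$ and $A-X=-\eta K$. Since $PTP\succeq0$, the usual Procrustes trace bound gives

$$
\langle P,P_+\rangle=\operatorname{tr}(PTP\,V^\top)\le\operatorname{tr}(PTP)=\langle P,X\rangle.
$$

On the other hand, Lemma 1(b) gives $\langle X,P_+\rangle\ge\langle X,X\rangle$. Subtracting, we obtain

$$
\langle X-P,\;P_+-X\rangle\ge0.
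$$

Since $X-P=-\eta G$ and $P_+-X=\eta(G-J)$, this is the first inequality in (8). The second is the bound $\|P_+-X\|\le\eta\|K\|$ from Lemma 1(b).

The upper bounds in (9) follow from $\|J-G\|\le\|G\|$, by the Cauchy–Schwarz inequality and by expanding the square, respectively.

It remains to prove sharpness. If $G$ commutes with $P$, then $J=G$. If the only nonzero entries of $G$ couple the two extreme eigenvalues of $P$, then (3) gives $J\to(1+\tau(P)^2)G$ as $\eta\to0$. This tends to $2G$ as $\kappa(P)\to\infty$. $\square$

### 3.1 Comparison with the Hessian estimate and with other metrics

For fixed $P$ and $G$, the hypothesis of Theorem 2 holds for small $\eta$, and $J\to M_1(P)^{-1}G$ as $\eta\to0$. In this limit, (9) reads $\mathrm{Id}\preceq M_1(P)^{-1}\preceq2\,\mathrm{Id}$. Since $H_1(P^\star)=M_1(P^\star)^{-1}H_E(P^\star)$, we recover (1).

The same limit rules out an analogue of (9) with uniform constants for the AI metric and for $\mathrm{AP}_\alpha$ with $\alpha\ne1$. Indeed, their metric operators have condition numbers at least $\kappa(P)^2$ and $\kappa(P)^{2|\alpha-1|}$, respectively [1, 2].

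The hypothesis $\eta G\preceq P$ is one-sided, so the step may be arbitrarily long compared with $\lambda_{\min}(P)$. It cannot be weakened to the mere existence of the geodesic. To see this, take $\eta=1$ and

$$
P=\operatorname{diag}(t,t^4),\qquad P-G=\begin{pmatrix}t&1\\1&t\end{pmatrix}.
$$

Then $T_{11}=1$, $T_{22}=t^{-3}$ and $0<T_{12}<2/t$, so $T\succ0$ for $t<1/4$. As $t\to0$, we have $TP\to2e_2e_1^\top$ and $P_+\to\operatorname{diag}(0,2)$. Thus $\langle G,J\rangle\to0$, while $\|G\|^2\to2$.

### 3.2 Example: least-squares objective

One cannot obtain our results by extending (1) to a uniform neighborhood of the minimizer. Let

$$
f(P)=\tfrac12\|P-P^\star\|^2,\qquad P^\star=\operatorname{diag}(1,\varepsilon,\varepsilon),
$$

so that $H_E=\mathrm{Id}$. Take $P=\operatorname{diag}(1,t,2t)$ with $0<t<\varepsilon/2$, and $Y=e_2e_3^\top+e_3e_2^\top$.

The lower $2\times2$ block of $(I+sY)P$ has squared norm $5t^2(1+s^2)$ and determinant $2t^2(1-s^2)$. For $|s|<1$, its singular values therefore sum to $t\sqrt{9+s^2}$. Along the geodesic (4) with parameter $s$, the objective equals

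$$
\tfrac52t^2(1+s^2)-\varepsilon t\sqrt{9+s^2}+\varepsilon^2.
$$

The squared speed is $5t^2$. Hence the Riemannian Hessian at $P$ has the Rayleigh quotient

$$
1-\frac{\varepsilon}{15t},
$$

which tends to $-\infty$ as $t\to0$, although $\|P-P^\star\|<\sqrt2\,\varepsilon$.

The local convergence theorem [2, Theorem 8] requires a positive definite Hessian throughout a neighborhood of $P^\star$. In this example, no such neighborhood contains all SPD matrices within distance $\sqrt2/\kappa(P^\star)$ of $P^\star$.

## 4 Implications for Global Convergence of Riemannian Steepest Descent

In this section, $f$ is twice continuously differentiable on $\mathrm{Sym}_{++}(n)$ and satisfies

$$
\mu\,\mathrm{Id}\preceq\nabla^2f(P)\preceq L\,\mathrm{Id},\qquad\mu>0,\qquad\kappa_f:=L/\mu.\tag{10}
$$

For a nondegenerate quadratic objective, such as those in the experiments of [2], one can take $\kappa_f=\kappa(H_E(P^\star))$.

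Under (10), $f$ and $\nabla f$ extend continuously to the closed cone, where

$$
\tfrac\mu2\|Q-P\|^2\le f(Q)-f(P)-\langle\nabla f(P),Q-P\rangle\le\tfrac L2\|Q-P\|^2.\tag{11}
$$

Let $P^\star\succeq0$ be the minimizer over the closed cone, and let $f^\star=f(P^\star)$. Two standard consequences of (11) are

$$
\tfrac\mu2\|P-P^\star\|^2\le f(P)-f^\star\le\tfrac1{2\mu}\|\nabla f(P)\|^2.\tag{12}
$$

Theorem 2 first shows that the rate $1-1/(2\kappa_f)$ suggested by (1) is valid far from the minimizer.

**Corollary 3 (One-step contraction).** *Let $\eta=1/(2L)$. Every step of (5) with $P_k\succ0$ and $\eta\nabla f(P_k)\preceq P_k$ satisfies*

$$
f(P_{k+1})-f^\star\le\Bigl(1-\frac1{2\kappa_f}\Bigr)\bigl(f(P_k)-f^\star\bigr).
$$

*Proof.* Let $G=\nabla f(P_k)$. By (11) and (9),

$$
f(P_{k+1})-f(P_k)\le-\eta\langle G,J\rangle+\tfrac{L\eta^2}2\|J\|^2\le-\eta(1-L\eta)\langle G,J\rangle\le-\tfrac1{4L}\|G\|^2.
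$$

The claim follows from (12). $\square$

For $f(P)=\frac12\|P-P^\star\|^2$ with $P^\star\succeq0$, we have $P-\eta\nabla f(P)=(P+P^\star)/2\succ0$ at every $P\succ0$. Thus, despite Section 3.2, RSD at least halves the squared error at every step from every initial point.

### 4.1 Steepest descent with a clipped gradient

For a general objective, we enforce the hypothesis of Theorem 2 by clipping. Let $[\cdot]_+$ denote the positive part of a symmetric matrix. With $\gamma=2\eta$, *clipped RSD* is the iteration

$$
D_k=\nabla f(P_k)-\bigl[\nabla f(P_k)-P_k/\gamma\bigr]_+,\qquad P_{k+1}=\mathcal E_{P_k}(\eta D_k).\tag{13}
$$

It coincides with (5) whenever $\gamma\nabla f(P_k)\preceq P_k$, and it costs at most one additional eigendecomposition per step.

The matrix $D_k$ is Nesterov's gradient mapping for the semidefinite cone [9]. As a Lyapunov function we use the forward–backward envelope of Patrinos, Stella and Bemporad [10]. Theorem 2 is what makes these Euclidean tools applicable to geodesic steps.

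**Theorem 4 (Dimension-free global convergence of clipped RSD).** *Assume (10), and let $0<\eta\le1/(8L)$. For every $P_0\succ0$, each step of (13) follows a geodesic in $\mathrm{Sym}_{++}(n)$, and*

$$
\|P_k-P^\star\|^2\le\frac8{3\mu}\Bigl(1-\frac{\eta\mu}2\Bigr)^k\bigl(f(P_0)-f^\star\bigr).\tag{14}
$$

*If $P^\star\succ0$ and $\eta=1/(8L)$, then*

$$
\|P_k-P^\star\|^2\le\frac{4\kappa_f}3\Bigl(1-\frac1{16\kappa_f}\Bigr)^k\|P_0-P^\star\|^2,\tag{15}
$$

*and $D_k=\nabla f(P_k)$ for all $k\ge16\kappa_f\log\bigl(3\kappa_f\|P_0-P^\star\|^2/\lambda_{\min}(P^\star)^2\bigr)$.*

*Proof.* Consider one step from $P\succ0$ to $P_+$, with gradient $G=\nabla f(P)$ and clipped gradient $D$. Set $Q=[P-\gamma G]_+$. Then

$$
P-Q=\gamma D,\qquad G-D\succeq0,\qquad\langle G-D,Q\rangle=0.\tag{16}
$$

Since $P-\eta D=(P+Q)/2\succ0$, Theorem 2 applies to $D$, and the step follows a geodesic in $\mathrm{Sym}_{++}(n)$. Writing $P_+=P-\eta J$ and using (9), we get

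$$
\|P_+-Q\|^2=\gamma^2\bigl(\|D\|^2-\langle D,J\rangle+\tfrac14\|J\|^2\bigr)\le\tfrac12\gamma^2\|D\|^2.\tag{17}
$$

Define the envelope

$$
F(P)=\min_{X\succeq0}\Bigl\{f(P)+\langle\nabla f(P),X-P\rangle+\tfrac1{2\gamma}\|X-P\|^2\Bigr\}.
$$

We have $F(P)\le f(P)$, and the minimum is attained at $X=Q$. Since $L\gamma\le1/4$, the upper bound in (11) gives

$$
f(Q)\le F(P)-\tfrac{3\gamma}8\|D\|^2.\tag{18}
$$

Now take $X=Q$ in the definition of $F(P_+)$. Convexity, (17) and (18) yield

$$
F(P_+)\le f(Q)+\tfrac1{2\gamma}\|Q-P_+\|^2\le F(P)-\tfrac\gamma8\|D\|^2.\tag{19}
$$

Next, (16) and $P^\star\succeq0$ imply $\langle G,P^\star-Q\rangle\ge\langle D,P^\star-Q\rangle$. The lower bound in (11) therefore gives

$$
\begin{aligned}
f^\star&\ge f(P)+\langle G,Q-P\rangle+\langle D,P^\star-Q\rangle+\tfrac\mu2\|P^\star-P\|^2\\
&=F(P)+\tfrac\gamma2\|D\|^2+\langle D,P^\star-P\rangle+\tfrac\mu2\|P^\star-P\|^2\\
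&\ge F(P)-\tfrac1{2\mu}\|D\|^2.
\end{aligned}
$$

Combining this with (19), we obtain

$$
F(P_+)-f^\star\le\bigl(1-\tfrac{\eta\mu}2\bigr)\bigl(F(P)-f^\star\bigr).
$$

Moreover, (18), (12) and $1/\gamma\ge4\mu$ give

$$
F(P)-f^\star\ge\tfrac\mu2\|Q-P^\star\|^2+\tfrac{3\mu}2\|P-Q\|^2\ge\tfrac{3\mu}8\|P-P^\star\|^2.
$$

The last two displays prove (14).

If $P^\star\succ0$, then $\nabla f(P^\star)=0$, and (15) follows from (14) and (11). In this case $\gamma\|\nabla f(P_k)\|\le\frac14\|P_k-P^\star\|$. Clipping is therefore inactive whenever $\|P_k-P^\star\|\le\frac45\lambda_{\min}(P^\star)$. By (15), this holds for the stated values of $k$. $\square$

**Remark (Nonconvex objectives).** Suppose, as in [2], that $P^\star\succ0$ is only a nondegenerate local minimizer. Let (10) hold at the SPD matrices within Frobenius distance $r$ of $P^\star$. Then (15) remains valid whenever

$$
\|P_0-P^\star\|\le\frac r{2\sqrt{\kappa_f}}.
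$$

Indeed, $\|D\|\le\|G\|$ because the projection $[\cdot]_+$ is nonexpansive. By (7), both $Q$ and $P_+$ then lie within $\frac54\|P-P^\star\|$ of $P^\star$. By induction, every point used in the proof lies within $(\frac54)^2(4\kappa_f/3)^{1/2}\|P_0-P^\star\|<r$ of $P^\star$. The radius of convergence is thus determined by the Euclidean Hessian alone.

### 4.2 Steepest descent without clipping

Without clipping, a step of (5) may be reflected at the boundary of the cone, and the objective may increase. We show that it nevertheless decreases over blocks of steps whose length depends only on $n$ and $\kappa_f$.

**Theorem 5 (Global convergence of unmodified RSD).** *There are absolute constants $c_1,c_2>0$ with the following property. Assume (10) and $\nabla f(P^\star)=0$, which is automatic if $P^\star\succ0$. If*

$$
0<\eta\le\frac{c_1}{L\,(n\kappa_f)^{13}},
$$

*then, for every $P_0\succ0$ and every $k\ge0$, the iteration (5) satisfies*

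$$
\|P_k-P^\star\|^2\le2\kappa_f\exp\Bigl(-\frac{c_2\,\eta\mu k}{(n\kappa_f)^4}\Bigr)\|P_0-P^\star\|^2.
$$

The proof is given in Appendix A. Its exponents and constants have not been optimized and are not meant for practical use. The content of the theorem is their uniformity in $P^\star$ and $P_0$.

By the eigenvalue bounds behind (1), every step size $\eta<1/L$ gives local convergence to a minimizer $P^\star\succ0$. The next result shows that the global threshold for $\eta L$ must depend on $\kappa_f$.

**Theorem 6 (Cycles of unmodified RSD).** *For every $c>0$, there is a strongly convex quadratic function on $\mathrm{Sym}(4)$ with a positive definite minimizer for which (5), with $\eta=c/L$, has an orbit of period two in $\mathrm{Sym}_{++}(4)$. Here $L$ is the largest eigenvalue of the Euclidean Hessian.*

The construction is given in Appendix B.

## 5 Conclusion

The factor $2$ in the $\mathrm{AP}_1$ Hessian estimate of [2] is the limit of an inequality that holds for finite geodesic steps. With a clipped gradient, this inequality gives $\mathrm{AP}_1$ steepest descent the same order of global complexity as the Euclidean projected gradient method, while all iterates remain positive definite. The unmodified method also converges globally at a rate independent of $\kappa(P^\star)$, but it needs a smaller step size. Theorems 5 and 6 leave open the exact threshold for that step size, and whether the threshold depends on the dimension.

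## Appendix A. Proof of Theorem 5

We first analyze a single step whose gradient is close to a fixed matrix $G$. Lemma 7 shows that a smoothed version of $\langle G,P\rangle$ decreases by a quantity $W(P)$, up to a small error. Lemma 8 shows that $W$ exceeds this error on average when $G$ has a negative eigenvalue.

Fix $\delta\ge1$ and $G\in\mathrm{Sym}(n)$ with $\|G\|=1$. For $P\succeq0$, define

$$
C_P=\delta(P+\delta I)^{-1},\qquad\Gamma_P=G-C_PGC_P,\qquad W(P)=\langle\Gamma_P,G\rangle,
$$

$$
\phi(P)=P^2(P+\delta I)^{-1}=P-\delta I+\delta C_P.
$$

With $a_i=\delta/(\lambda_i+\delta)$, we have $(\Gamma_P)_{ij}=(1-a_ia_j)G_{ij}$. We also have

$$
1\ge1-a_ia_j\ge\frac{(1-a_i^2)+(1-a_j^2)}2,\qquad1-a_i^2\ge\frac{\lambda_i^2}{\lambda_i^2+\delta^2}.
$$

It follows that

$$
\|\Gamma_P\|^2\le W(P)\le1,\qquad\bigl\|GP(P^2+\delta^2I)^{-1/2}\bigr\|^2\le W(P).\tag{20}
$$

In both lemmas, $P\succeq0$ and $P_+=\mathcal E_P(G')$, where $G'\in\mathrm{Sym}(n)$ satisfies $\|G'-G\|\le1/\delta$. Replacing $P$ by $P+tI$ and letting $t\downarrow0$, we may assume in the proofs that $P\succ0$. We write $Z=Z_P(G')$ and $\Delta=P_+-P$. By (2) and (7),

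$$
\|Z\|^2\le8,\qquad\|\Delta\|\le4,\qquad P_+^2=(P-Z)(P-Z)^\top.\tag{21}
$$

**Lemma 7 (Descent of the smoothed linear function).** *We have*

$$
\langle G,\phi(P_+)-\phi(P)\rangle\le-W(P)+42/\delta.
$$

*Proof.* Applying the resolvent identity twice gives

$$
\phi(P_+)-\phi(P)=\Delta-C_P\Delta C_P+C_P\Delta(P_++\delta I)^{-1}\Delta C_P.
$$

Hence the left-hand side of the claim is at most $\langle\Gamma_P,\Delta\rangle+16/\delta$.

Let $Y=S_P(\Gamma_P)$. Since $1-a_ia_j\le(\lambda_i+\lambda_j)/\delta$, we have $\|Y\|\le1/\delta$. By (21),

$$
\langle\Gamma_P,\Delta\rangle=\langle Y,P\Delta+\Delta P\rangle=-\langle Y,ZP+PZ^\top\rangle+\langle Y,ZZ^\top-\Delta^2\rangle.
$$

The last term is at most $24/\delta$. Comparing entries with (3), we find

$$
\langle Y,ZP+PZ^\top\rangle=\langle\Gamma_P,M_1(P)^{-1}G'\rangle\ge\langle\Gamma_P,M_1(P)^{-1}G\rangle-\frac2\delta\ge W(P)-\frac2\delta.
$$

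Adding the three error terms completes the proof. $\square$

**Lemma 8 (Escape along a negative eigenvector).** *Suppose that $\lambda_{\min}(G)=-\varepsilon<0$ and $\delta\ge10^{13}\varepsilon^{-8}$. There is a continuous function $h$ from the closed cone to $[0,\delta]$, depending only on $G$ and $\delta$, such that*

$$
W(P_+)\ge199/\delta-\bigl(h(P_+)-h(P)\bigr).
$$

*Proof.* Note that $\varepsilon\le1$. Fix a unit vector $v$ with $Gv=-\varepsilon v$, and define $\sigma(P)\ge1$ by

$$
\sigma(P)^2=1+\min_{w\in\mathbb R^n}\bigl(\|Pw\|^2+\delta^2\|v-w\|^2\bigr)=1+\delta^2\,v^\top P^2(P^2+\delta^2I)^{-1}v.
$$

We take $h=\varepsilon(\sigma-1)/32$, and abbreviate $\sigma=\sigma(P)$ and $\sigma_+=\sigma(P_+)$. Set

$$
B=P_+(P_+^2+\delta^2I)^{-1/2},\quad z=B^2v,\quad w=v-z,\quad\beta=\|Bv\|,\quad\omega=W(P_+)^{1/2}.
$$

The vector $w$ attains the minimum that defines $\sigma_+$, and $\sigma_+^2=1+\delta^2\beta^2$. Since $0\preceq B\preceq I$, and $\|GB\|\le\omega$ by (20), we have

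$$
\|w\|\le1,\qquad\|z\|\le\beta\le\sigma_+/\delta,\qquad\varepsilon\beta=\|BGv\|\le\omega,\qquad\|Gz\|\le\omega\beta.\tag{22}
$$

We use $w$ as a trial vector for $\sigma$. By (21), $\|P_+w\|=\|Pw-Z^\top w\|$, and therefore

$$
\sigma_+^2-\sigma^2\ge\|Z^\top w\|^2-2\langle Z^\top w,Pw\rangle.\tag{23}
$$

Since $\|Z^\top w\|\le3$, the triangle inequality also shows that $\|Pw\|$ and $\sigma$ are both at most $\sigma_++3\le4\sigma_+$.

We next bound the cross term in (23). Let $S=S_P(G)$. From $G+\varepsilon I\succeq0$ we get $S\succeq-\frac\varepsilon2P^{-1}$. Using $Z_P(G)^\top=2G-2SP$ and $Gw=-\varepsilon w-\varepsilon z-Gz$, we obtain

$$
\begin{aligned}
-2\langle Z_P(G)^\top w,Pw\rangle&=-4\langle Gw,Pw\rangle+4\langle SPw,Pw\rangle\\
&\ge2\varepsilon\langle w,Pw\rangle+4\varepsilon\langle z,Pw\rangle+4\langle Gz,Pw\rangle.
\end{aligned}
$$

The first term on the right is nonnegative. Since $B$ commutes with $P_+$, we have $\langle z,P_+w\rangle\ge0$, so $\langle z,Pw\rangle\ge-\langle z,\Delta w\rangle\ge-4\beta$. By (22), the second term is thus at least $-16\sigma_+/\delta$, and the third is at least $-16\sigma_+\omega^2/\varepsilon$.

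Replacing $Z_P(G)$ by $Z$ changes the left-hand side by at most $2(\sqrt2/\delta)\cdot4\sigma_+\le12\sigma_+/\delta$. We substitute these bounds into (23) and divide by $\sigma_++\sigma\in[\sigma_+,5\sigma_+]$. This gives

$$
\varepsilon(\sigma_+-\sigma)\ge\frac{\varepsilon\|Z^\top w\|^2}{5\sigma_+}-16\omega^2-\frac{28}\delta.\tag{24}
$$

We claim that

$$
\frac{\varepsilon\|Z^\top w\|^2}{5\sigma_+}\ge\frac{6400}\delta-16\omega^2.\tag{25}
$$

This is trivial if $\omega^2\ge400/\delta$. Otherwise $\omega\le20/\sqrt\delta\le\varepsilon/4$, and (22) gives $\beta\le1/4$ and $\sigma_+\le21\sqrt\delta/\varepsilon$. Moreover,

$$
\langle w,Gw\rangle=-\varepsilon+2\varepsilon\beta^2+\langle z,Gz\rangle\le-\tfrac34\varepsilon.
$$

Since $\operatorname{sym}Z=G'$ and $1/\delta\le\varepsilon/4$, it follows that $\|Z^\top w\|\ge|\langle w,G'w\rangle|\ge\varepsilon/2$. The left-hand side of (25) is then at least

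$$
\frac{\varepsilon^4}{420\sqrt\delta}\ge\frac{10^{13/2}}{420\,\delta}\ge\frac{6400}\delta,
$$

which proves the claim.

Finally, (24) and (25) give $32\omega^2\ge6372/\delta-\varepsilon(\sigma_+-\sigma)$. Dividing by $32$ completes the proof. $\square$

*Proof of Theorem 5.* Set

$$
\varepsilon_0=\frac1{4\sqrt{n\kappa_f}},\qquad\delta=10^{18}(n\kappa_f)^4\ge10^{13}\varepsilon_0^{-8},\qquad m=\lceil\sqrt n\,\delta^2\rceil.
$$

For a sufficiently small absolute constant $c_1$, the assumption on $\eta$ implies

$$
4L\eta m\le1/\delta.\tag{26}
$$

Consider a block of $m$ steps starting from an arbitrary $P_0\succeq0$, and let $g=\|\nabla f(P_0)\|$. If $g=0$, then $P_0=P^\star$ and the iteration is stationary. Otherwise, put

$$
\widehat P_k=\frac{P_k}{\eta g},\qquad G_k=\frac{\nabla f(P_k)}g,\qquad G=G_0.
$$

Then $\widehat P_{k+1}=\mathcal E_{\widehat P_k}(G_k)$ and $\|G_k-G\|\le L\eta\|\widehat P_k-\widehat P_0\|$. By (7), (26) and induction,

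$$
\|\widehat P_k-\widehat P_0\|\le4k,\qquad\|G_k-G\|\le1/\delta\qquad(0\le k\le m).\tag{27}
$$

We first prove that

$$
\sum_{k=1}^{m-1}W(\widehat P_k)\ge\frac{199(m-1)}\delta-\delta.\tag{28}
$$

If $\lambda_{\min}(G)\le-\varepsilon_0$, this follows by summing Lemma 8 over the steps $k=0,\dots,m-2$.

Suppose instead that $G+\varepsilon_0I\succeq0$. Fix $k\le m$ and set $U=(P_k-P^\star)/(\eta g)$. Since $\nabla f(P^\star)=0$, we have $G_k=\eta HU$ for an operator $H$ with $\mu\,\mathrm{Id}\preceq H\preceq L\,\mathrm{Id}$. Here $H$ is the average of the Hessian along the segment from $P^\star$ to $P_k$, or a limit of such averages if that segment lies in the boundary. Consequently,

$$
\langle G_k,U\rangle\ge\kappa_f^{-1/2}\|G_k\|\|U\|,\qquad\|U\|\ge\frac{\|G_k\|}{L\eta}\ge2m\delta.
$$

By (27), it follows that $\langle G,U\rangle\ge(\kappa_f^{-1/2}-2/\delta)\|U\|$.

For a bound in the other direction, let $C=C_{\widehat P_k}$ and write

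$$
G=\Gamma_{\widehat P_k}+C(G+\varepsilon_0I)C-\varepsilon_0C^2.
$$

The middle term is positive semidefinite, so its inner product with $P^\star$ is nonnegative. Also, $0\preceq C\widehat P_kC\preceq\frac\delta4I$ and $\|G+\varepsilon_0I\|\le2$. Using (20), we obtain

$$
\langle G,U\rangle\le W(\widehat P_k)^{1/2}\|U\|+\tfrac12\sqrt n\,\delta+\varepsilon_0\sqrt n\,\|U\|.
$$

Since $\frac12\sqrt n\,\delta\le\|U\|/\delta$, the two bounds give

$$
W(\widehat P_k)^{1/2}\ge\tfrac34\kappa_f^{-1/2}-3/\delta\ge\tfrac12\kappa_f^{-1/2}.
$$

Thus $W(\widehat P_k)\ge199/\delta$, and (28) holds in this case as well.

We now sum Lemma 7 over the block. Since $0\preceq P-\phi(P)\preceq\delta I$ for every $P\succeq0$, replacing $\phi(\widehat P_m)-\phi(\widehat P_0)$ by $\widehat P_m-\widehat P_0$ costs at most $\sqrt n\,\delta$. By (28) and the choice of $m$,

$$
\langle G,\widehat P_m-\widehat P_0\rangle\le\frac{42m}\delta-\frac{199(m-1)}\delta+\delta+\sqrt n\,\delta\le-\frac{154m}\delta.
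$$

By (11), (26) and (27),

$$
f(P_m)-f(P_0)\le\eta g^2\Bigl(-\frac{154m}\delta+8L\eta m^2\Bigr)\le-\frac{150\,\eta m}\delta\,g^2.
$$

By (12), each block therefore multiplies $f-f^\star$ by at most $\exp(-300\eta\mu m/\delta)$.

Within a block, (26), (27) and $g\le L\|P_0-P^\star\|$ show that the distance to $P^\star$ grows by at most the factor $1+1/\delta$. Using (11) and (12), we conclude that for every $k\ge0$,

$$
\|P_k-P^\star\|^2\le(1+1/\delta)^2\,\kappa_f\,e^{-300\eta\mu(k-m)/\delta}\,\|P_0-P^\star\|^2.
$$

By (26), $(1+1/\delta)^2e^{300\eta\mu m/\delta}\le2$. This proves the theorem with $c_2=300\cdot10^{-18}$. $\square$

## Appendix B. Proof of Theorem 6

*Proof.* We take $\eta=1$. We first construct two points and two gradients that form a cycle, and then interpolate them by a quadratic function with $L=c$.

Let $P,P'\succ0$, and let $V$ be an orthogonal matrix such that $PP'V$ is symmetric. Define

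$$
G=P-\operatorname{sym}(P'V),\qquad G'=P'-\operatorname{sym}(PV^\top).\tag{29}
$$

The matrix $T=P'VP^{-1}$ is symmetric and satisfies $TP+PT=2(P-G)$. Hence $T=I-2S_P(G)$, and $\mathcal E_P(G)=P'$. The matrix $P'PV^\top=V(PP'V)^\top V^\top$ is also symmetric, so the same argument gives $\mathcal E_{P'}(G')=P$.

We combine two such triples. The first is

$$
P_a=\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad P_a'=\begin{pmatrix}7&-4\\-4&5\end{pmatrix},\qquad V_a=\begin{pmatrix}-1&0\\0&1\end{pmatrix}.
$$

Both off-diagonal entries of $P_aP_a'V_a$ equal $2$, and (29) gives

$$
G_a=\begin{pmatrix}9&2\\2&-1\end{pmatrix},\qquad G_a'=\begin{pmatrix}9&-4\\-4&1\end{pmatrix}.
$$

The positive definite matrix $N_a=\begin{pmatrix}1&5\\5&30\end{pmatrix}$ satisfies $\langle G_a,N_a\rangle=\langle G_a',N_a\rangle=-1$.

For the second triple, let $0<s<1/2$ and $\nu=\sqrt{1+4s^4}$, and set

$$
P_b=\begin{pmatrix}1+s&s\\s&1-s\end{pmatrix},\quad P_b'=\begin{pmatrix}1+s&-s\\-s&1-s\end{pmatrix},\quad V_b=-\frac1\nu\begin{pmatrix}1&2s^2\\-2s^2&1\end{pmatrix}.
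$$

Both off-diagonal entries of $P_bP_b'V_b$ equal $-4s^3/\nu$, and (29) gives

$$
G_b-G_b'=\theta\,(P_b-P_b'),\qquad\theta=1-\frac{1-2s^2}\nu>0.
$$

Since $\theta\to0$ as $s\to0$, we may fix $s$ with $\theta<c/3$.

For $t>0$, form the direct sums

$$
P=tP_a\oplus P_b,\quad P'=tP_a'\oplus P_b',\quad G=tG_a\oplus G_b,\quad G'=tG_a'\oplus G_b'.
$$

They satisfy (29) with $V=V_a\oplus V_b$. Put $X=P-P'$ and $Y=G-G'$. As $t\to0$, the product $\langle Y,X\rangle$ has a positive limit, and $\|Y\|^2/\langle Y,X\rangle\to\theta$. We fix $t$ such that

$$
\langle Y,X\rangle>0,\qquad\frac{\|Y\|^2}{\langle Y,X\rangle}<\frac c3.
$$

Next, let $N=N_a\oplus\xi I$, where $\xi>0$ is small enough that $\langle G,N\rangle<0$. Then $N\succ0$. We also have $\langle Y,N\rangle=0$, because $P_b-P_b'$ has trace zero. Set

$$
b=\frac{\langle G,X\rangle}{\langle Y,X\rangle},\qquad R=bY-G,
$$

so that $\langle R,X\rangle=0$ and $\langle R,N\rangle>0$.

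Let $\Pi$ be the orthogonal projector of $\mathrm{Sym}(4)$ onto $\{X,N\}^\perp$. For $r,\rho>0$, define

$$
H[U]=\frac{\langle Y,U\rangle}{\langle Y,X\rangle}\,Y+\frac{\langle R,U\rangle}{r\langle R,N\rangle}\,R+\rho\,\Pi U,\qquad P^\star=P-bX+rN.
$$

The operator $H$ is self-adjoint and positive semidefinite, with $H[X]=Y$ and $H[rN]=R$. If $\langle U,H[U]\rangle=0$, then $U$ lies in the span of $X$ and $N$ and is orthogonal to both $Y$ and $R$, which forces $U=0$. Hence $H$ is positive definite.

Choose $r$ so large that $P^\star\succ0$ and the second term of $H$ has operator norm below $c/3$. The largest eigenvalue of $H$ is then below $c$ for small $\rho$, and it is continuous and unbounded in $\rho$. We choose $\rho$ so that it equals $c$.

The function $f(U)=\frac12\langle U-P^\star,H[U-P^\star]\rangle$ has $L=c$ and minimizer $P^\star\succ0$. Its gradients at the two points are

$$
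\nabla f(P)=H[bX-rN]=G,\qquad\nabla f(P')=G-H[X]=G'.
$$

Therefore the iteration (5) with $\eta=1=c/L$ alternates between $P$ and $P'\ne P$. $\square$
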